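# Potentials of Symmetric Coupling Constraints and the Trace Problem for Separately Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** If $g(v,w)$ is symmetric and convex in each argument, then its diagonal restriction $g(v,v)$ serves as a potential of the constraint $g(v,w)\le0$. For a scalar variable, we characterize all such restrictions by an explicit integral condition, both for Lipschitz $g$ and for continuously differentiable $g$. This solves the trace problem for separately convex functions of two real variables. For $k$ arguments in a compact convex subset of $\mathbb R^n$ with nonempty interior, we find exactly which moduli of continuity of the gradient guarantee that a function is a diagonal restriction.

## 1. STATEMENT OF THE PROBLEM

Let $\Omega_0\subset\mathbb R^n$ be a compact convex set with nonempty interior. A variational inequality with coupling constraints asks for $v^*\in\Omega_0$ such that $g(v^*,v^*)\le0$ and

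$$\langle F(v^*),w-v^*\rangle\ge0\qquad\forall w\in\Omega_0,\quad g(v^*,w)\le0. \tag{1.1}$$

Some structure must be imposed on $g$, since the problem is PPAD-hard even for monotone $F$ and linear constraints [3]. The classical assumption is joint convexity [2]; for games with constraints convex only in each player's variable, see [4]. Antipin [1] replaced joint convexity by the symmetry $g(v,w)=g(w,v)$ and convexity in $w$. He observed that the function

$$h(v)=g(v,v) \tag{1.2}$$

is then a potential of the field $2\nabla_wg(v,v)$. Under the additional assumption that $h$ is convex, he constructed a convergent differential system.

Convex potentials already arise from jointly convex constraints. To see how much wider the symmetric class is, one must answer the following question: *which functions $h$ have the form (1.2) with $g$ symmetric and convex in $w$?*

A function convex in each argument can be symmetrized without changing its diagonal. Thus for $n=1$ our question is the trace problem for separately convex functions, which goes back to Tartar [5]; see also [6, 7]. Every $C^2$ function is a trace, whereas $-|t|$ is not. The closest earlier work is that of Kurka and Pokorný [8], who considered the problem for two or more real variables. For two variables they gave necessary conditions and sufficient conditions and characterized the concave traces. They left the general characterization open, and we know of no later solution.

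We prove the following results.

* For $n=1$, a Lipschitz function $h$ is the potential of a Lipschitz $g$ if and only if the explicit quantity $N(h)$ in (3.1) is finite. We give a formula for $g$ and show that $N(h)$ is the exact value of an extremal problem (Theorem 1). This also describes all traces of separately convex functions on $\mathbb R^2$ (Corollary 1).
* For $n=1$, one can take $g\in C^1$ if and only if $h\in C^1$ and the integral defining $N(h)$ converges uniformly (Theorem 2).
* For every $n$ and every number $k\ge3$ of arguments, all functions whose gradient has modulus of continuity $\omega$ are potentials if and only if $\omega(t)=O(1/\log\cdots\log(1/t))$, with $k-1$ logarithms (Theorem 3). For $k=2$ the threshold is the Dini condition, which can also be deduced from [8].

For $n\ge2$ or $k\ge3$ we do not characterize all individual potentials.

## 2. SYMMETRIC FUNCTIONS AND THEIR POTENTIALS

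**Definition 1.** *A $k$-coupling is a real Lipschitz function $g$ on $\Omega_0^k$ that is invariant under permutations of its $k$ arguments and convex in each of them. Its potential is $h(v)=g(v,\dots,v)$. A $2$-coupling is simply called a coupling.*

The term "potential" is justified without differentiability. Using convexity in both arguments, we obtain

$$h((1-t)v+tw)\le(1-t)^2h(v)+2t(1-t)g(v,w)+t^2h(w),\qquad0\le t\le1. \tag{2.1}$$

Suppose that all components of $g$ in (1.1) are couplings, and set $X=\{v\in\Omega_0: g(v,v)\le0\}$. If $v^*\in X$ and $g(v^*,w)<0$, then (2.1) shows that $v^*+t(w-v^*)\in X$ for small $t>0$. If one such $w$ exists, then such points are dense in $\{w\in\Omega_0:g(v^*,w)\le0\}$. This gives the reduction of [1] in nonsmooth form.

**Property 1.** *Let $v^*\in X$, and let $g(v^*,w)<0$ for some $w\in\Omega_0$. If $\langle F(v^*),d\rangle\ge0$ for all feasible directions $d$ of $X$ at $v^*$, then $v^*$ solves (1.1).*

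Suprema preserve symmetry, convexity, and a common Lipschitz constant. Hence we have the following standard device.

**Property 2.** *Suppose that for each $z\in\Omega_0$ there is a $k$-coupling $g_z$ whose potential does not exceed $h$ and equals $h(z)$ at $z$. If the Lipschitz constants of the $g_z$ are bounded, then $\sup_zg_z$ is a $k$-coupling with potential $h$.*

Now let $\Omega_0=I=[a,b]$, and let $g$ be a coupling. For $x<y$, set

$$D(x,y)=\frac{h(y)-h(x)}{y-x},\qquad\varphi(x,y)=\frac{2g(x,y)-h(x)-h(y)}{y-x}.$$

By convexity, $\varphi+D=2(g(x,y)-h(x))/(y-x)$ is nondecreasing in $y$, and $\varphi-D=2(g(x,y)-h(y))/(y-x)$ is nonincreasing in $x$.

Let $x'\le x<y\le y'$. Moving first $y$ and then $x$, and afterwards doing so in the opposite order, we obtain

$$\varphi(x',y')-\varphi(x,y)\ge D(x,y)+D(x',y')-2D(x,y'),$$
$$\varphi(x',y')-\varphi(x,y)\ge-D(x,y)-D(x',y')+2D(x',y).$$

Such alternating moves are familiar from the laminate arguments of [7, 8]. We take the half-sum of the two inequalities.

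**Property 3.** *If $x'\le x<y\le y'$, then*

$$\varphi(x',y')-\varphi(x,y)\ge D(x',y)-D(x,y'). \tag{2.2}$$

## 3. EXPANSION IN PARABOLIC CAPS

Let $h$ be any Lipschitz function on $I$. For $\kappa\ge0$, define $h_\kappa$ by requiring $h_\kappa(t)+\kappa t^2$ to be the convex envelope of $h(t)+\kappa t^2$ on $I$. This is the proximal hull of $h$ [10]. It is the upper envelope of the parabolas $-\kappa t^2+ct+d$ lying below $h$ on $I$.

The functions $h_\kappa$ are Lipschitz, agree with $h$ at $a$ and $b$, and increase with $\kappa$. Also, $\operatorname{Lip}h_0\le\operatorname{Lip}h$. We have $h_\kappa\to h$ as $\kappa\to\infty$, because for each $\eta>0$ the parabola $h(t)-\eta-\kappa(\cdot-t)^2$ lies below $h$ for large $\kappa$. We write $h_\infty=h$.

**Definition 2.** *A $\kappa$-gap is a component of the open set $\{h_\kappa<h\}$. By $J(t,\kappa)=(\alpha,\beta)$ we denote the $\kappa$-gap containing $t$, and by $\ell(t,\kappa)$ its length. If $h_\kappa(t)=h(t)$, we set $\alpha=\beta=t$. Finally,*

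$$N(h)=\sup_{t\in I}\int_0^\infty\ell(t,\kappa)\,d\kappa. \tag{3.1}$$

For example, on $[-1,1]$ we have $N(-t^2)=2$. For $h=-|t|$ we have $\ell(0,\kappa)=\min(2,1/\kappa)$, so $N(h)=\infty$.

The gaps $J(t,\kappa)$ shrink as $\kappa$ increases. A convex envelope is affine on each gap. Therefore, each $\kappa$-gap $(\alpha,\beta)$ has a parabola $Q(t)=-\kappa t^2+ct+d$ such that

$$Q\le h\ \text{ on }I,\qquad Q<h\ \text{ on }(\alpha,\beta),\qquad Q=h\ \text{ at }\alpha\text{ and }\beta. \tag{3.2}$$

The usual formula for the convex envelope gives

$$h_\kappa(t)=\min\{\lambda h(x)+(1-\lambda)h(y)+\kappa(t-x)(y-t)\}.$$

Here the minimum is over all representations $t=\lambda x+(1-\lambda)y$ with $a\le x\le y\le b$ and $0\le\lambda\le1$, and it is attained at $x=\alpha$, $y=\beta$. Thus $\kappa\mapsto h_\kappa(t)$ is concave and Lipschitz, and $(t-\alpha)(\beta-t)$ is a supergradient. Integration gives the following expansion.

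**Property 4.** *For $0\le K<K'\le\infty$,*

$$h_{K'}(t)-h_K(t)=\int_K^{K'}(t-\alpha)(\beta-t)\,d\kappa,\qquad(\alpha,\beta)=J(t,\kappa). \tag{3.3}$$

## 4. THE CRITERION FOR A SCALAR VARIABLE

We extend each cap in (3.3) off the diagonal by a multiple of the Green function of its gap $J=(\alpha,\beta)$:

$$G_J(v,w)=(\min(v,w)-\alpha)_+\,(\beta-\max(v,w))_+ .$$

Define the *defect* of a coupling as the least $c\ge0$ such that

$$2g(v,w)\le g(v,v)+g(w,w)+c|v-w|\qquad\forall v,w\in I.$$

The defect equals $\max(0,\sup\varphi)$ and is at most twice the Lipschitz constant of $g$ in $w$.

**Theorem 1.** *A Lipschitz function $h$ on $I$ is the potential of a coupling if and only if $N(h)<\infty$. In this case, the least defect of such a coupling is exactly $N(h)$. It is attained by*

$$g(v,w)=\frac{h_0(v)+h_0(w)}2+\int_0^\infty G_{J(v,\kappa)}(v,w)\,d\kappa+\frac{N(h)}2|v-w|, \tag{4.1}$$

*whose Lipschitz constant in each argument is at most $(\operatorname{Lip}h+N(h))/2$.*

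**Proof.** Let $N(h)<\infty$. The integrand in (4.1) is monotone in $\kappa$ and vanishes unless $v$ and $w$ lie in the same $\kappa$-gap. Hence $g$ is symmetric. By (3.3), $g(v,v)=h(v)$.

Fix $v\in J=(\alpha,\beta)$. The function $G_J(v,\cdot)$ vanishes outside $J$, has slope $\beta-v$ on $(\alpha,v)$, and has slope $\alpha-v$ on $(v,\beta)$. Therefore,

$$w\mapsto G_J(v,w)+\tfrac12|J|\,|v-w|$$

has the successive slopes $-|J|/2$, $(\alpha+\beta)/2-v$, and $|J|/2$. It is convex with Lipschitz constant $|J|/2$.

The sum of the last two terms in (4.1) is the integral of these functions plus

$$\frac12\Big(N(h)-\int_0^\infty\ell(v,\kappa)\,d\kappa\Big)|v-w|.$$

The coefficient is nonnegative. So this sum is convex in $w$ with Lipschitz constant at most $N(h)/2$, and $g$ is a coupling with the stated bound. Since $G_J(v,w)\le\min\{G_J(v,v),G_J(w,w)\}$, its defect is at most $N(h)$.

Conversely, let $g$ be any coupling with potential $h$. Let $J=(\alpha,\beta)$ be a $\kappa$-gap, and write $\varphi(J)=\varphi(\alpha,\beta)$. For $\alpha\le x<y\le\beta$, relations (3.2) give

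$$D(\alpha,y)\ge c-\kappa(\alpha+y),\qquad D(x,\beta)\le c-\kappa(x+\beta).$$

Then (2.2) implies

$$\varphi(J)\ge\varphi(x,y)+\kappa\big(|J|-(y-x)\big). \tag{4.2}$$

Let $s\in J$ be a point of maximum of $h-Q$ on $J$. Since $Q$ is concave, $h(s-\delta)+h(s+\delta)\le2h(s)$ for small $\delta>0$. By symmetry and the convexity of $g(s,\cdot)$,

$$\delta\big[\varphi(s-\delta,s)+\varphi(s,s+\delta)\big]\ge2h(s)-h(s-\delta)-h(s+\delta)\ge0.$$

Thus $J$ contains arbitrarily short intervals with $\varphi\ge0$, and (4.2) yields

$$\varphi(J)\ge\kappa|J|. \tag{4.3}$$

Now fix $t$ and take $K=\kappa_0<\dots<\kappa_m$ with all $\ell_i=\ell(t,\kappa_i)$ positive. We apply (4.2) to consecutive gaps $J(t,\kappa_i)\supset J(t,\kappa_{i+1})$ and (4.3) to the last gap:

$$\varphi(J(t,K))\ge\sum_{i<m}\kappa_i(\ell_i-\ell_{i+1})+\kappa_m\ell_m=K\ell_0+\sum_{i=1}^m(\kappa_i-\kappa_{i-1})\ell_i.$$

The last sum is a lower Riemann sum of the nonincreasing function $\ell(t,\cdot)$. Consequently, whenever $\ell(t,K)>0$,

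$$\varphi(J(t,K))\ge K\ell(t,K)+\int_K^\infty\ell(t,\kappa)\,d\kappa. \tag{4.4}$$

If $\ell(t,K)=0$, the integral vanishes. Taking $K=0$, we see that the defect of $g$ is at least $N(h)$. □

**Corollary 1.** *A function $h:\mathbb R\to\mathbb R$ is the trace of a separately convex function on $\mathbb R^2$ if and only if it is locally Lipschitz and $N(h|_I)<\infty$ for every compact interval $I$.*

**Proof.** Finite separately convex functions are locally Lipschitz [12, Theorem 2.31]. Symmetrization and Theorem 1 give the necessity.

Conversely, choose smooth $\chi_i\ge0$, $i\in\mathbb Z$, supported in $(i-1,i+1)$, with $\sum\chi_i^2=1$. Let $g_i$ be a coupling on $[i-1,i+1]$ with potential $h$. The symmetric function $\sum_i\chi_i(v)\chi_i(w)g_i(v,w)$ has trace $h$. By the product rule, its second distributional derivative in $w$ is at least $-c(|w|)$, where $c$ is nondecreasing and independent of $v$.

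Take a smooth convex nondecreasing $U\ge0$ on $\mathbb R$ with $U\ge c$ on $[0,\infty)$, and add

$$(v-w)^2\big[U(\max(v,w))+U(-\min(v,w))\big].$$

This term is symmetric and $C^1$ and vanishes on the diagonal. Its second derivative in $w$ is at least $2U(w)+2U(-w)$. The sum is therefore separately convex. □

For $n\ge2$, Theorem 1 gives a necessary condition on every segment. For concave functions this condition is also sufficient.

**Corollary 2.** *A concave function $h:\mathbb R^n\to\mathbb R$ is the potential of a coupling on every $\Omega_0$ if and only if, in each bounded set, $N$ is uniformly bounded on the restrictions of $h$ to segments parallel to the coordinate axes.*

**Proof.** The necessity follows from the bound on the defect. For the sufficiency, concavity gives

$$h(v)\ge\frac1n\sum_{l=1}^nh\big(z+n(v_l-z_l)e_l\big),$$

with equality at $v=z$. Apply Theorem 1 to each term, and then use Property 2. □

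## 5. DIFFERENTIABLE COUPLINGS

The differential system in [1] uses the gradient of $g$, whereas (4.1) is in general nonsmooth. Let us determine when a differentiable choice exists. Set

$$\tau(K)=\sup_{t\in I}\int_K^\infty\ell(t,\kappa)\,d\kappa.$$

**Theorem 2.** *A function $h$ on $I$ is the potential of a coupling of class $C^1(I^2)$ if and only if $h\in C^1(I)$ and $\tau(K)\to0$ as $K\to\infty$.*

**Proof.** Let $g\in C^1$. Then $h\in C^1$, and the mean value theorem gives $\varphi(x,y)=g_w(x,\xi)-g_w(y,\xi')$ with $\xi,\xi'\in(x,y)$. So $\varphi$ is bounded and tends to zero uniformly as $y-x\to0$. Inequality (4.4) shows first that $\ell(t,K)=O(1/K)$ uniformly in $t$, and then that $\tau(K)\to0$.

Conversely, choose $0=K_0<K_1<\dots$ with $K_i\to\infty$ and $\sum\tau(K_i)<\infty$. Set $u_i=h_{K_{i+1}}-h_{K_i}$, so that $h=h_0+\sum u_i$. The convex envelope of a $C^1$ function has no corner at an interior contact point and is affine on gaps. Hence all $h_\kappa$ belong to $C^1(I)$.

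It suffices to construct $C^1$ couplings with potentials $u_i$ and partial derivatives bounded by $4\tau(K_i)$. Indeed, they vanish at $(a,a)$, so their series converges in $C^1$, and we then add $(h_0(v)+h_0(w))/2$.

Write $u=u_i$, $K=K_{i+1}$, and $\tau=\tau(K_i)$. We may assume that $\tau>0$, since otherwise $u=0$. As in Theorem 1,

$$\tilde g(v,w)=\int_{K_i}^{K}G_{J(v,\kappa)}(v,w)\,d\kappa+\frac\tau2|v-w|$$

is a coupling with potential $u$ and Lipschitz constant $\tau/2$ in each argument. In particular, $|u'|\le\tau$.

For each $\kappa$, the function $t^2+(t-\alpha)(\beta-t)$ is obtained from $t^2$ by replacing arcs with chords, so it is convex. By (3.3), $u+Kt^2$ is convex. Hence

$$g^{\rm in}(v,w)=\tfrac12\big(u(v)+u(w)+K(v-w)^2\big)$$

is a $C^1$ coupling with potential $u$. In the strip $|v-w|\le s=\tau/K$, its partial derivatives are bounded by $3\tau/2$, and $|g^{\rm in}-\tilde g|\le2\tau|v-w|$.

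The coupling $\tilde g+3\tau|v-w|-\tau s/4$ equals $g^{\rm in}-\tau s/4$ on the diagonal. It is at least $g^{\rm in}+\tau s/4$ for $s/2\le|v-w|\le s$. Approximate it within $\tau s/8$ by a smooth coupling $g^{\rm out}$ with partial derivatives bounded by $4\tau$. To do so, contract the arguments slightly toward the center of $I$ and convolve with a symmetric product kernel.

Let $\theta$ be smooth and convex with $\theta(z)=|z|$ for $|z|\ge\tau s/8$, and set $M(p,q)=(p+q+\theta(p-q))/2$. The function $M$ is convex, and its partial derivatives are nonnegative with sum $1$. Take $M(g^{\rm in},g^{\rm out})$ in the strip and $g^{\rm out}$ outside it. This function equals $u$ on the diagonal and $g^{\rm out}$ for $|v-w|\ge s/2$. It is the required coupling. □

## 6. VECTOR VARIABLES AND SEVERAL ARGUMENTS

A $k$-coupling is the common loss function of a symmetric $k$-person game. The analog of (2.1) shows that each minimizer of its potential gives a symmetric Nash equilibrium; for finite games, see [13]. We now determine how the class of potentials depends on $k$.

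Logarithms and exponentials have base $2$, and $\log^{(m)}$ and $\exp^{(m)}$ are their $m$th iterates. We write $\mathbf 1=(1,\dots,1)$. A *modulus* is a continuous concave nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. The relevant condition is

$$\int_0^1\frac{\omega(t)}t\,dt<\infty\quad(k=2),\qquad\limsup_{t\to0}\ \omega(t)\log^{(k-1)}\frac1t<\infty\quad(k\ge3). \tag{6.1}$$

### 6.1. The Obstruction

A positively homogeneous separately convex function has a linear minorant [9], so its trace cannot be $-|t|$. The next lemma is a quantitative counterpart of this fact. As in blow-up proofs of that result, we eliminate one variable at a time.

**Lemma 1.** *Let $f$ be a $k$-coupling on $[-1,1]$ with Lipschitz constant $1$ in each argument. Let $h$ be its potential, and set $\Delta(\delta)=2h(0)-h(\delta)-h(-\delta)$.*

*(a) If $k=2$, then $\sum_{j=0}^{m-1}2^j\Delta(2^{-j})\le20$ for every $m$.*

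*(b) If $0<\varepsilon\le1$, $R\ge1$, and $\Delta(\delta)\ge\varepsilon\delta$ for $1/R\le\delta\le1$, then $R\le\exp^{(k-1)}(C_k/\varepsilon)$, where $C_k$ depends only on $k$.*

**Proof.** Let $k=2$ and $e_j=2^j\Delta(2^{-j})$. For $\delta=2^{-j}$, $j\ge1$, inequality (2.2) gives

$$\varphi(-2\delta,2\delta)-\varphi(-\delta,\delta)\ge\frac{\Delta(2\delta)-\Delta(\delta)}{3\delta}=\frac{2e_{j-1}-e_j}3.$$

Summing over $j=1,\dots,m$ and using $|\varphi|\le2$ and $|e_j|\le4$, we obtain (a). Assertion (b) for $k=2$ follows.

Let $k\ge3$, and assume (b) for $k-1$. Set

$$\Phi(x,t)=f(x,\dots,x,t),\qquad\psi(x,t)=\frac{\Phi(x,t)-h(x)}{t-x}\quad(t>x).$$

The function $\psi$ is nondecreasing in $t$, and $|\psi|\le1$. Let $|x|\le t\le T/2\le1/2$. The identity

$$(T-x)\big(\psi(x,T)-\psi(0,T)\big)=\Phi(x,T)-\Phi(0,T)-h(x)+h(0)+x\psi(0,T)$$

shows that $|\psi(x,T)-\psi(0,T)|\le4k|x|/T$. Moreover, $\Phi(x,t)\le h(x)+(t-x)\psi(x,T)$. Hence, for $0<\delta\le t$,

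$$2\Phi(0,t)-\Phi(\delta,t)-\Phi(-\delta,t)\ge\Delta(\delta)-2t\big(\psi(0,T)-\psi(0,t)\big)-\frac{8k\delta t}T. \tag{6.2}$$

Put $B=32k/\varepsilon$, $m=\lfloor\log R/(2\log B)\rfloor$, and $R'=\varepsilon m/16$. Suppose that $R'\ge1$. One of the pairs $(t,T)=(B^{-i},B^{1-i})$, $1\le i\le m$, satisfies $\psi(0,T)-\psi(0,t)\le2/m$. For this pair, $t/R'\ge B^{-2m}\ge1/R$, and the right-hand side of (6.2) is at least $\varepsilon\delta/2$ for $t/R'\le\delta\le t$.

The induction hypothesis, applied to $f(tx_1,\dots,tx_{k-1},t)/t$, gives

$$R'\le\exp^{(k-2)}(2C_{k-1}/\varepsilon).$$

This is also true if $R'<1$. Since $\log R\le2(m+1)\log B$ and $k-2\ge1$, we obtain $\log R\le\exp^{(k-2)}(C_k/\varepsilon)$ for a suitable $C_k$. □

### 6.2. The Construction

In (4.1) the slopes of nested caps add up. With more arguments we can build caps that are almost flat at the origin, so that only a short range of scales contributes substantially at any point.

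**Lemma 2.** *Let $\omega$ satisfy (6.1), and let $T>0$. Then there is a symmetric separately convex Lipschitz function $f$ on $\mathbb R^k$ with $f(0)=0$ and $f(t\mathbf 1)\le-|t|\omega(|t|)$ for $|t|\le T$.*

**Proof.** We first work in the cone $W=\{x_1\le\dots\le x_k\}$. Constants $C$ depend only on $k$.

*Step 1: one cap.* Fix numbers $1=r_1\le\dots\le r_{k-1}$. For an index interval $S=[p,q]$, $1\le p<q\le k$, set

$$|S|=q-p,\qquad m_S=\max(|x_p|,|x_q|),\qquad G_S(x)=\Big(1+\frac{x_p}{r_{|S|}}\Big)_+\Big(1-\frac{x_q}{r_{|S|}}\Big)_+.$$

On $W$ we have $0\le G_S\le1$ and $1-G_S\le2m_S$. The function $G_S$ is positive exactly when $m_S<r_{|S|}$. It is convex and piecewise linear in each coordinate, with slopes bounded by $2/r_{|S|}$.

Declare each $S$ *open*, independently, with probability $G_S(x)$. A *path* is a chain $[1,k]=S_{k-1}\supset\dots\supset S_1$ with $|S_d|=d$. Let $A(x)$ be the probability that some path consists of open intervals. For example, for $k=3$,

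$$A=G_{[1,3]}\big(G_{[1,2]}+G_{[2,3]}-G_{[1,2]}G_{[2,3]}\big).$$

In general,

$$0\le A\le1,\qquad A(0)=1,\qquad A(t\mathbf 1)=0\quad(|t|\ge1). \tag{6.3}$$

The function $A$ is a multiaffine polynomial $\Pi$ in the $G_S$. Its derivative $\Pi_S$ is the probability that $S$ is *pivotal*, that is, that an open path exists when $S$ is made open but not when it is made closed. In particular, $0\le\Pi_S\le1$ and $|\Pi_{SS'}|\le1$.

*Step 2: first derivatives.* Let $S\ne[1,k]$ be pivotal. Then some path through $S$ has all its other members open. Let $S'$ be the member preceding $S$. Some proper subinterval of $S'$ other than $S$ must be closed, since otherwise the path could continue through the second subinterval of length $|S|$.

For a given $S'$, these events have probability at most $\min(1,k^2m_{S'})$, and probability zero if $m_{S'}\ge r_{|S'|}$. Therefore, almost everywhere in $W$,

$$|\nabla A|\le\frac C{r_{k-1}}+C\sum_{|S|\ge2,\ m_S<r_{|S|}}\frac{\min(1,m_S)}{r_{|S|-1}}. \tag{6.4}$$

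*Step 3: second derivatives.* On a line in $W$ along which only $x_i$ varies, we have, in the sense of distributions,

$$A''=\sum_S\Pi_SG_S''+\sum_{S\ne S'}\Pi_{SS'}G_S'G_{S'}'.$$

The first sum is a nonnegative measure. A term of the second sum is at least $-4/r$, where $r=\max(r_{|S|},r_{|S'|})$. We claim that it can be negative only if $1<i<k$ and $|x_{i-1}|,|x_{i+1}|<r$.

Away from finitely many breakpoints, a nonzero term requires that $G_S,G_{S'}>0$ and that $i$ be an endpoint of both intervals. If $S=[p,i]$ and $S'=[i,q]$, the claim follows at once.

Let $S=[i,q]$ and $S'=[i,q']$ with $q<q'$. Then $G_S'G_{S'}'\ge0$ and $|x_{i+1}|<r$. If $\Pi_{SS'}<0$, then $S$ is pivotal with positive probability when $S'$ is made closed. So there is a path through $S$ that avoids $S'$ and whose other members are open with positive probability.

Let $[i,q'']$ be the first member of this path with left endpoint $i$. Then $q''<q'$, since otherwise the path would pass through $S'$ before reaching $S$. Thus this member is not $[1,k]$, and its predecessor is $[i-1,q'']$. Hence $i>1$ and $|x_{i-1}|<r_{q''-i+1}\le r$. The case of a common right endpoint is symmetric, and the claim is proved.

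It follows that $A$ is convex in $x_1$ and in $x_k$. For $1<i<k$, with $s_i=x_{i+1}-x_{i-1}$,

$$\partial_i^2A\ge-C\sum_{d:\ s_i<2r_d}\frac1{r_d}. \tag{6.5}$$

*Step 4: summation over scales.* For $k=2$, set $\varepsilon_j=\omega(2^{-j})$ and $j_0=0$. For $k\ge3$, set

$$r_{k-1}(j)=j^2,\qquad r_d(j)=\log r_{d+1}(j)\quad(2\le d\le k-2),\qquad\varepsilon_j=\frac1{\log r_2(j)}.$$

In both cases $r_1(j)=1$. For $k\ge3$, choose $j_0$ so that for $d\ge2$ and $j\ge j_0$ the sequences $\log r_d(j)$ are at least $1$ and have increments in $[0,1/2]$. By (6.1), $\omega(2^{-j})=O(\varepsilon_j)$.

Let $A_j$ be the cap with parameters $r_d(j)$, and put

$$f_0(x)=\sum_{j\ge j_0}\varepsilon_j2^{-j}\big(A_j(2^jx)-1\big).$$

The series converges uniformly, its terms are nonpositive, and $f_0(0)=0$. For $t\ne0$, retain only the first term with $2^{-j}\le|t|$. By (6.3) and $\omega(2s)\le2\omega(s)$, there is a $c>0$ such that

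$$f_0(t\mathbf 1)\le-c|t|\omega(|t|),\qquad|t|\le T. \tag{6.6}$$

Let us show that $f_0$ is Lipschitz. The first term of (6.4) contributes $C\sum_j\varepsilon_j/r_{k-1}(j)<\infty$. Fix $S$ with $d=|S|\ge2$ and $m_S>0$, and put $\lambda_j=\log r_d(j)$. Since $\varepsilon_j/r_{d-1}(j)\le1/\lambda_j$, the contribution of $S$ is at most

$$C\sum_{j:\ 2^jm_S<r_d(j)}\frac{\min(1,2^jm_S)}{\lambda_j}.$$

The terms with $2^jm_S\le1$ have sum at most $2$. Let $j_1\ge j_0$ be the first index with $2^{j_1}m_S>1$. The remaining indices satisfy

$$j-j_1<\lambda_j\le\lambda_{j_1}+\tfrac12(j-j_1).$$

There are at most $2\lambda_{j_1}+1$ of them, and each term is at most $1/\lambda_{j_1}$. The whole sum is thus at most $5$, and $f_0$ is Lipschitz on $W$.

Next, the numbers $\rho_{d,j}=2^{-j}r_d(j)$ satisfy $\rho_{d,j+1}\le2^{-1/2}\rho_{d,j}$. By (6.5), for $1<i<k$ and $s_i>0$,

$$\partial_i^2f_0\ge-C\sum_d\ \sum_{j:\ s_i<2\rho_{d,j}}\frac1{\rho_{d,j}}\ge-\frac{C'}{s_i}.$$

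*Step 5: correction.* The function $(x_i-x_{i-1})^2/s_i$, taken to be zero when $s_i=0$, is convex and Lipschitz on $W$. Its second derivative in $x_i$ is $2/s_i$. Hence

$$f_1=f_0+C'\sum_{1<i<k}\frac{(x_i-x_{i-1})^2}{s_i}$$

is separately convex on $W$, with some Lipschitz constant $L$.

Extend $f_1$ to $\mathbb R^k$ by symmetry. On each coordinate line, the extension is convex between consecutive values of the other coordinates. At those values its slope drops by at most $2L$. Thus $f_1+L\sum_{p<q}|x_p-x_q|$ is separately convex on $\mathbb R^k$. Neither correction changes the diagonal. Dividing by the constant $c$ in (6.6), we obtain $f$. □

### 6.3. The Exact Smoothness Threshold

Call $h:\Omega_0\to\mathbb R$ *$\omega$-semiconvex* if there is an $M$ such that each $z\in\Omega_0$ admits a vector $\xi_z$ with $|\xi_z|\le M$ and

$$h(v)\ge h(z)+\langle\xi_z,v-z\rangle-M|v-z|\,\omega(|v-z|)\qquad\forall v\in\Omega_0.$$

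**Theorem 3.** *Let $n\ge1$ and $k\ge2$, let $\Omega_0\subset\mathbb R^n$ be a compact convex set with nonempty interior, and let $\omega$ be a modulus. The following assertions are equivalent:*

*(i) every $\omega$-semiconvex function on $\Omega_0$ is the potential of a $k$-coupling;*

*(ii) every $C^1$ function on $\Omega_0$ whose gradient has modulus of continuity $O(\omega)$ is the potential of a $k$-coupling;*

*(iii) condition (6.1) holds.*

**Proof.** Taylor's formula shows that (i) implies (ii).

Assume (ii). After a translation, $\Omega_0$ contains a segment $[-\rho,\rho]e_1$ with $\rho>0$. The gradient of the concave function

$$h^\omega(v)=-\int_0^{|v_1|}\omega(s)\,ds$$

has modulus at most $2\omega$. So $h^\omega$ is the potential of a $k$-coupling $g$, with some Lipschitz constant $L\ge\omega(\rho)$. Apply Lemma 1 to $f(x)=g(\rho x_1e_1,\dots,\rho x_ke_1)/(\rho L)$. By the concavity of $\omega$,

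$$\Delta(\delta)\ge\delta\,\omega(\rho\delta)/L.$$

For $k=2$, part (a) gives $\sum_j\omega(\rho2^{-j})<\infty$. For $k\ge3$, part (b) with $\varepsilon=\omega(\rho/R)/L$ gives $\omega(\rho/R)\log^{(k-1)}R\le C_kL$ for large $R$. In both cases (6.1) follows.

Assume (iii), and let $h$ be $\omega$-semiconvex. Take $f$ from Lemma 2 with $T=\operatorname{diam}\Omega_0$, and set

$$g_z(v^1,\dots,v^k)=h(z)+\Big\langle\xi_z,\frac1k\sum_{i=1}^kv^i-z\Big\rangle+Mn\sum_{l=1}^nf(v^1_l-z_l,\dots,v^k_l-z_l).$$

These are $k$-couplings with a common Lipschitz constant. The concavity of $\omega$ gives $|y|\omega(|y|)\le n\sum_l|y_l|\omega(|y_l|)$. Hence the potential of $g_z$ does not exceed $h$, and it equals $h(z)$ at $z$. Property 2 yields (i). □

**Corollary 3.** *On every $\Omega_0$, the class of potentials of $k$-couplings strictly increases with $k\ge2$. There is a concave $C^1$ function that belongs to none of these classes.*

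**Proof.** Adding a dummy argument and symmetrizing gives the inclusions. A modulus equal to $1/\log^{(k)}(1/t)$ near zero satisfies (6.1) for $k+1$ but not for $k$, so they are strict.

Finally, a diagonal argument and passage to the concave majorant give a modulus $\omega$ that tends to zero more slowly than every $1/\log^{(m)}(1/t)$. By the proof of Theorem 3, $h^\omega$ is not a potential for any $k$. □
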